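# One Determinant and One Correction: A Direct Proof of Argmaxability for Sparse Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A sigmoid output layer with fewer features than labels cannot predict every combination of labels. Grivas, Vergari and Lopez showed that it can still predict every combination of at most $k$ labels, provided that it has $2k+1$ features and the maximal minors of its weight matrix are non-zero and of one sign. Their proof counts the regions of a hyperplane arrangement, and the standard alternative uses linear programming duality. In this paper, we give a proof that needs neither. We write down the required input: one determinant gives the correct sign to all but $2k$ logits, and one linear system corrects the rest. The argument takes a few lines, uses only elementary linear algebra, and applies to every matrix in the family. We also recover the exact description of the argmaxable outputs and the guarantee for the Discrete Fourier Transform (DFT) layer.

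## 1 Introduction

A typical model for Multi-Label Classification (MLC) multiplies a feature vector by a weight matrix and reports the labels whose logits are positive. When the matrix has more rows than columns, some label combinations are **unargmaxable**: no feature vector produces them. Since the combinations that occur in data tend to be sparse, one would like a layer that loses none of the sparse ones.

Grivas, Vergari and Lopez (2024), henceforth GVL, identify a family of such layers. Their main result (GVL, Thm. 4) says that if the maximal minors of an $n\times(2k+1)$ weight matrix are non-zero and share a sign, then every output with at most $k$ active labels is argmaxable.

But which input produces a given output? The proof in GVL does not say, as it shows that two sets have the same size. The duality proof does not say either, as it shows that no certificate of infeasibility exists. Explicit inputs are familiar for polynomial weight matrices, but the theorem covers many other matrices (Section 4). Here we construct the input for the whole family, as illustrated in Fig. 1.

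| label | 1 | **2** | 3 | **4** | 5 | 6 | **7** | **8** |
|---|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| target $\mathbf y$ | $-$ | $-$ | $+$ | $+$ | $-$ | $-$ | $-$ | $-$ |
| determinant, $y_1\mathbf u$ | $-$ | $0$ | $+$ | $0$ | $-$ | $-$ | $0$ | $0$ |
| correction, $\mathbf v$ | ? | $-$ | ? | $+$ | ? | ? | $-$ | $-$ |
| input $y_1\mathbf u+\epsilon\mathbf v$ | $-$ | $-$ | $+$ | $+$ | $-$ | $-$ | $-$ | $-$ |

*Figure 1: Signs of the logits in the proof, for $n=8$ and $k=2$. We mark $2k=4$ labels (bold). Labels 2 and 4 are marked because the target changes sign after them. The two extra marks go to the far right, where they affect the sign of no unmarked label.*

Our contributions are as follows: **i)** We prove the main theorem of GVL at full strength by a direct construction, with no counting or convexity (Section 3.2). **ii)** We prove their description of all argmaxable outputs and their DFT guarantee without relying on cited results (Sections 3.2 and 3.3). The statements are known and the tools are classical; what we offer is a simpler route. Section 4 credits the tools and compares the proofs.

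## 2 Multi-label Classification

A label assignment on $n$ labels is a vector $\mathbf y\in\{+,-\}^n$. Label $i$ is *active* if $y_i=+$. We identify the signs with $\pm1$.

**Bottlenecked Sigmoid Layers.** A classifier is a matrix $\mathbf W\in\mathbb R^{n\times d}$, with $1\le d\le n$, whose rows we denote by $\mathbf w_1,\dots,\mathbf w_n\in\mathbb R^d$. On input $\mathbf x\in\mathbb R^d$, label $i$ receives the logit $\mathbf w_i^\top\mathbf x$. Thresholding its sigmoid at $\frac12$ amounts to taking its sign.

**Definition 1.** An assignment $\mathbf y$ is **argmaxable** for $\mathbf W$ if some $\mathbf x\in\mathbb R^d$ satisfies $y_i\,\mathbf w_i^\top\mathbf x>0$ for all $i$. We write $\mathcal A(\mathbf W)$ for the set of these assignments.

## 3 Constructing Inputs for $k$-Active MLC

We begin with the outputs of interest, then construct their inputs for a general family of matrices, and finally check that the DFT layer belongs to this family. The terminology is that of GVL.

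### 3.1 $k$-Active Label Assignments

**Definition 2.** An assignment is **$k$-active** if it has at most $k$ active labels. These assignments form the set $A_{n,k}$.

**Definition 3.** A **sign change** of $\mathbf y$ is an index $i<n$ with $y_i\ne y_{i+1}$. An assignment is **$m$-alternating** if it has at most $m$ sign changes. These assignments form the set $V_{n,m}$.

For example, the target in Fig. 1 is both 2-active and 2-alternating.

**Lemma 1** (GVL, Lem. 1). $A_{n,k}\subseteq V_{n,2k}$.

*Proof.* Each pair of neighbours with different signs contains an active label, and each label lies in at most two such pairs. ∎

### 3.2 $k$-Active Argmaxability Guarantees

For a set of labels $I=\{i_1<\dots<i_d\}$, the corresponding **maximal minor** is $\Delta_I=\det(\mathbf w_{i_1},\dots,\mathbf w_{i_d})$. We write $\mathbf W\in\mathsf{Gr}^+_{n,d}$ if these minors are all positive or all negative. A classical result limits what such a classifier can predict.

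**Theorem 1** (Gantmakher and Krein 1950). *If $\mathbf W\in\mathsf{Gr}^+_{n,d}$, then $\mathcal A(\mathbf W)\subseteq V_{n,d-1}$.*

See Appendix A.1 for a proof. Our proof of the main theorem does not use Thm. 1. It needs only the opposite inclusion, which we now prove directly.

**Theorem 2.** *If $\mathbf W\in\mathsf{Gr}^+_{n,d}$, then $V_{n,d-1}\subseteq\mathcal A(\mathbf W)$.*

*Proof.* Negating a column of $\mathbf W$ preserves $\mathcal A(\mathbf W)$, so assume that the minors are positive. Given $\mathbf y\in V_{n,d-1}$, mark every label $i$ with $y_i\ne y_{i+1}$. Then keep marking the rightmost unmarked label until there are exactly $d-1$ marks, $t_1<\dots<t_{d-1}$. Define $\mathbf u\in\mathbb R^d$ by

$$
\mathbf w^\top\mathbf u=\det(\mathbf w,\mathbf w_{t_1},\dots,\mathbf w_{t_{d-1}})\qquad\text{for all }\mathbf w\in\mathbb R^d. \tag{1}
$$

If $i$ is marked, then $\mathbf w_i^\top\mathbf u=0$. If $i$ is unmarked, moving $\mathbf w_i$ to its sorted position turns the determinant into a positive minor, using one swap for each mark to the left of $i$. The extra marks all lie to the right of $i$, so there is one swap for each sign change in $y_1,\dots,y_i$. Hence $\mathbf w_i^\top\mathbf u$ has sign $y_1y_i$.

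The marked rows are part of a non-zero minor, so they are linearly independent. Choose $\mathbf v$ with $\mathbf w_t^\top\mathbf v=y_t$ for every marked $t$, and set

$$
\mathbf x=y_1\mathbf u+\epsilon\mathbf v. \tag{2}
$$

The logit of each marked label $t$ is $\epsilon y_t$. For small enough $\epsilon>0$, the logit of each unmarked label $i$ keeps the sign $y_i$ that it has at $\epsilon=0$. Thus $\mathbf x$ produces $\mathbf y$. ∎

Together, Thms. 1 and 2 give the exact description $\mathcal A(\mathbf W)=V_{n,d-1}$ (GVL, Thm. 3). The main theorem is the case $d=2k+1$ of the following.

**Theorem 3** (GVL, Thm. 4). *If $\mathbf W\in\mathsf{Gr}^+_{n,d}$ and $d\ge2k+1$, then every $k$-active label assignment is argmaxable for $\mathbf W$.*

*Proof.* By Lem. 1 and Thm. 2, $A_{n,k}\subseteq V_{n,2k}\subseteq V_{n,d-1}\subseteq\mathcal A(\mathbf W)$. ∎

### 3.3 DFT Layers

Let $n\ge2k+1$ and $\theta_i=2\pi(i-1)/n$. The truncated DFT matrix $\mathbf W^{\mathsf{DFT}}_{n,2k+1}$ has rows

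$$
\mathbf w_i=\sqrt{\tfrac2n}\,\Big(\tfrac1{\sqrt2},\ \cos\theta_i,\ \sin\theta_i,\ \dots,\ \cos k\theta_i,\ \sin k\theta_i\Big). \tag{3}
$$

**Lemma 2** (GVL, Lem. 2). $\mathbf W^{\mathsf{DFT}}_{n,2k+1}\in\mathsf{Gr}^+_{n,2k+1}$.

GVL deduce this from the rigidity of even-dimensional cyclic polytopes. Appendix A.2 gives the classical argument, which only counts the roots of a polynomial. By Thm. 3, the DFT layer can therefore predict every $k$-active output.

**Slack variables.** The layer that GVL train is $[\mathbf W^{\mathsf{DFT}}_{n,2k+1}\ \ \mathbf S]$, where $\mathbf S$ is learned. As they observe, padding the input with zeros leaves the logits unchanged, so the guarantee holds for every $\mathbf S$.

## 4 Related Work

The equality $\mathcal A(\mathbf W)=V_{n,d-1}$ predates its use in MLC. It is contained in Karp and Williams (2019, Lem. 3.7), who refer to Björner et al. (1999, Prop. 9.4.1) and to the proof of Karp (2017, Lem. 4.1). We compare the routes to it that we know.

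**Counting Regions.** GVL combine three facts: Thm. 1, the formula of Cover (1965) for the number of regions of a generic central arrangement, and a count of $V_{n,d-1}$. Our proof of Thm. 3 uses none of the three.

**Duality.** The shortest earlier proof we know for the whole family runs as follows.

1. If $\mathbf y$ is unargmaxable, Gordan's theorem gives a non-trivial relation $\sum_i\lambda_iy_i\mathbf w_i=\mathbf 0$ with all $\lambda_i\ge0$.
2. Carathéodory's theorem reduces this to a relation among $d+1$ rows.
3. By Cramer's rule, the coefficients of such a relation alternate in sign, so $\mathbf y$ has at least $d$ sign changes.

For the oriented matroid form of this argument, see Hernández-Ortiz, Knauer and Montejano (2023, Sec. 3.2). Steps 2 and 3 can be replaced by a second theorem of Gantmakher and Krein, on sign changes in $\ker\mathbf W^\top$ (see Karp and Williams 2019, Thm. 3.4). In either version, the existence of the input is delegated to a separation theorem. Our proof keeps one sign computation, comparable to step 3. In place of the two convexity theorems, it solves $d-1$ independent linear equations.

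**Sign Rank and Polynomials.** When $\mathbf W$ is a Vandermonde matrix, the logits are the values of a polynomial, and it suffices to place a root at each sign change. This is the argument of Alon, Frankl and Rödl (1985); see also Bangachev et al. (2026, App. C). Wang et al. (2026) use a squared polynomial for the same purpose. These proofs are very short, but they treat special matrices. Transferring them to all of $\mathsf{Gr}^+_{n,d}$ takes the further theorem that the signs of the maximal minors determine the attainable sign vectors. Eq. (1) plays the role of their polynomial and needs no transfer.

**Determinants with Prescribed Zeros.** This is the work closest to ours, and we borrow its tools. Reading the sign of (1) from the number of swaps is the computation behind the evenness condition of Gale (1963) for facets of cyclic polytopes. It is also the usual way to prescribe zeros in a Chebyshev system, where placing a spare zero at an endpoint is a familiar device (Karlin and Studden 1966; see Gorbachev, Ivanov and Tikhonov 2025 for the discrete sign formula). The perturbation in (2) is known as composition of covectors (Björner et al. 1999).

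The polytope route covers the active labels by $k$ disjoint pairs of neighbours to obtain a facet, passes to the face spanned by the active labels, and shifts its supporting hyperplane. Our part is to apply the same tools directly to the sign changes, with all extra marks at the right. This one rule covers adjacent active labels, active labels at either end, fewer than $k$ active labels, and both parities of $d$, with no case distinction. We do not know of a source for the proof in this form, although an argument so elementary may be folklore.

## 5 Discussion and Conclusion

We have derived the argmaxability guarantee for sparse MLC from two facts of linear algebra: a swap reverses the sign of a determinant, and independent linear equations have a solution. The proof is also an algorithm. Gaussian elimination finds $\mathbf u$ and $\mathbf v$, and one may take

$$
\epsilon=\min_{i\text{ unmarked}}\frac{|\mathbf w_i^\top\mathbf u|}{1+|\mathbf w_i^\top\mathbf v|},
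$$

since then $\epsilon\,|\mathbf w_i^\top\mathbf v|<|\mathbf w_i^\top\mathbf u|$ for every unmarked $i$. An input for any $k$-active output thus costs $O(d^3+nd)$ exact arithmetic operations, with no linear programme.

Like the original theorem, the construction does not promise a large margin. GVL address small regions in practice with slack variables, and Bangachev et al. (2026) study how many dimensions a large margin requires.

## A Proofs

Both arguments below are classical and are included for completeness. Neither is used in the proof of Thm. 2 or Thm. 3.

### A.1 Thm. 1

*Proof.* Suppose that $\mathbf z=\mathbf W\mathbf x$ has no zero entry and at least $d$ sign changes. Choose labels $J=\{i_0<\dots<i_d\}$ on which its signs alternate, and let $\mathbf z_J$ and $\mathbf W_J$ be the restrictions to these rows. The square matrix $[\mathbf z_J\ \ \mathbf W_J]$ is singular, because its first column is a combination of the others. Expanding along that column gives

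$$
0=\sum_{j=0}^{d}(-1)^j\,z_{i_j}\,\Delta_{J\setminus\{i_j\}}.
$$

All terms are non-zero and have the same sign, which is a contradiction. ∎

### A.2 Lem. 2

*Proof.* For $0\le\phi_1<\dots<\phi_{2k+1}<2\pi$, let $D(\boldsymbol\phi)$ be the determinant with rows $(1,\cos\phi_r,\sin\phi_r,\dots,\cos k\phi_r,\sin k\phi_r)$. If $D(\boldsymbol\phi)=0$, then some

$$
p(\phi)=a_0+\sum_{j=1}^k(a_j\cos j\phi+b_j\sin j\phi),
$$

with real coefficients that are not all zero, vanishes at all $2k+1$ angles. We have $e^{\mathrm ik\phi}p(\phi)=q(e^{\mathrm i\phi})$, where the polynomial $q(z)$ has coefficient $a_0$ at $z^k$ and $(a_j\mp\mathrm ib_j)/2$ at $z^{k\pm j}$. So $q$ is non-zero, has degree at most $2k$, and has $2k+1$ distinct roots, which is impossible.

Hence the continuous function $D$ has no zero on its convex domain, and its sign is constant. By (3), each maximal minor of $\mathbf W^{\mathsf{DFT}}_{n,2k+1}$ is a positive constant times a value of $D$. ∎
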